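# The Minimax Redundancy of Memory-Assisted Compression for Mixtures of Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—An encoder and a decoder share $N$ unlabeled sequences of length $n$ from an unknown mixture of $K$ finite-memory sources, and must compress a new sequence. For sources with $d$ parameters and transition probabilities bounded away from zero, we determine the minimax redundancy up to constant factors for every $N$, $n$ and $2\le K\le\infty$. No separation between the sources and no lower bound on their weights is assumed. One code attains the bound without knowing $K$. The main step shows that the local Hellinger entropy of $K$-component mixtures is $O(K\log(e+n^{d/2}/K))$, uniformly over all mixtures and all scales. We also determine when an unlabeled memory is as useful as being told the sources that produced it.**

## I. Introduction

Fix a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$, a depth $r\ge0$, and $0<\delta<1/|\mathcal A|$. Let $\Theta$ be the set of stationary Markov sources of order $r$ whose transition probabilities $\theta(a|s)$ are all at least $\delta$. It has dimension $d=|\mathcal A|^r(|\mathcal A|-1)$, and it contains every tree source of depth at most $r$ that obeys this bound. Write $p_\theta$ for the law of a sequence $\mathbf x\in\mathcal A^n$ under $\theta$.

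A mixture draws a source from a distribution $G$ on $\Theta$ and lets it emit a whole sequence:

$$m_G(\mathbf x)=\int p_\theta(\mathbf x)\,dG(\theta).\tag{1}$$

Let $\mathcal M_K$ be the set of mixtures for which $G$ has at most $K$ atoms, and $\mathcal M_\infty$ the set of all mixtures. A memory-assisted code uses independent sequences $\mathbf x_1,\dots,\mathbf x_N$ from the mixture to choose a coding distribution $Q$ for the next sequence. Ignoring integer constraints on code lengths, the least possible worst-case excess over the entropy is

$$R(N,n,K)=\inf_Q\sup_{m\in\mathcal M_K}\mathbb E\,D\big(m\,\|\,Q(\cdot\,|\,\mathbf x_1,\dots,\mathbf x_N)\big).\tag{2}$$

For a single source, the main term of the redundancy is $\frac d2\log(1+1/N)$ [2]. Beirami, Huang, Sardari and Fekri [3] extended this formula to mixtures and showed that clustering the memory is asymptotically optimal. Their results hold as $n\to\infty$, up to additive errors, and exclude a set of parameters of vanishing volume. Abdi and Fekri [1] observed that short sequences cannot be clustered well, and proposed to estimate the mixture and code with the estimate. How small the redundancy can be made in this setting remained unknown.

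The same difficulty appears in density estimation, because nearly coinciding components make the model singular. For Gaussian location mixtures in fixed dimension $d$, Doss, Wu, Yang and Zhou [4] obtain squared Hellinger risk of order $1/N$, with a factor $(2K)^{2K+2}$. Saha and Guntuboyina [5] obtain linear dependence on $K$, with an extra factor $(\log N)^{d+1}$. The results of [6], [7] concern a fixed true mixture. Compton et al. [8] prove the rate $K/N$ in Kullback-Leibler divergence when the $K$ components are known.

In this paper, we prove that for all $N,n\ge1$ and $2\le K\le\infty$,

$$R(N,n,K)\asymp\frac{K'}N\log\Big(e+\frac{n^{d/2}}{K'}\Big),\tag{3}$$

where

$$K'=\min\{K,N,K_*\},\qquad K_*=(nL)^{d/2},\qquad L=\min\big\{n,\log(e+N/n^{d/2})\big\}.$$

Section II bounds the local entropy of $\mathcal M_K$. Section III gives the code and the converse. The longer proofs are in the appendices.

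### A. Notations

Logarithms are natural, and $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2\le D(p\|q)$. Constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mathcal A,r,\delta$. For a region $Y\subset\mathbb R^d$, $|Y|$ is its volume. We put

$$V=n^{d/2},\qquad \Phi(k)=k\log(e+V/k).$$

The function $\Phi$ is increasing, and $\Phi(Ck)\le C\Phi(k)$ for $C\ge1$. Except in Theorem 5, we assume that $n$ exceeds a constant $n_0$.

## II. Mixture Characterization

We first describe a mixture up to a constant factor, simultaneously on all sequences.

**Lemma 1.** *The set $\mathcal M_K$ can be partitioned into $e^{O(\Phi(K))}$ classes, and $\mathcal M_\infty$ into $e^{O(V)}$ classes, so that any two members of a class satisfy $m(\mathbf x)\asymp m'(\mathbf x)$ for all $\mathbf x$.*

*Proof.* See Appendix B. ■

The next lemma is the main step. It shows that the directions leading from one mixture to the others lie close to a few subspaces of dimension $O(K)$, however degenerate the mixtures are.

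**Lemma 2.** *Fix $0<\gamma<1$ and $m_0\in\mathcal M_K$, and let $\|\ell\|^2=\sum_{\mathbf x}\ell(\mathbf x)^2/m_0(\mathbf x)$. There is a list of $e^{O_\gamma(\Phi(K))}$ linear spaces, each of dimension $O_\gamma(K)$, such that every $m\in\mathcal M_K$ satisfies*

$$\operatorname{dist}(m-m_0,E)\le\gamma\|m-m_0\|$$

*for some $E$ in the list. The constants do not depend on $m_0$.*

*Proof.* See Appendix C. ■

The proof writes $m-m_0$ as a tensor of order three and projects the components of $m_0$ out of two factors. What remains is a positive combination of squares, which cannot cancel. Such positivity was used for exact identifiability by Vandermeulen and Scott [9], and moment tensors were used for local entropy in [4]. Here we combine it with a trace bound, which shows that the projection loses only $O(K)$ directions.

**Theorem 3.** *The part of $\mathcal M_K$ in any Hellinger ball of any radius $\varepsilon$ is covered by $e^{O(\Phi(K))}$ balls of radius $\varepsilon/2$. Consequently, there is an estimator $\widehat m_K$ based on $N$ sequences such that, for every distribution $m$,*

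$$\mathbb E\,d_H^2(m,\widehat m_K)\lesssim d_H^2(m,\mathcal M_K)+\Phi(K)/N.\tag{4}$$

*Proof.* Intersect the ball with a class of Lemma 1, and choose $m_0$ in the intersection. On this class, $d_H(m,m')\asymp\|m-m'\|$ in the norm of Lemma 2. In each listed space $E$, the ball of radius $O(\varepsilon)$ has a $\gamma\varepsilon$-net with $(C/\gamma)^{\dim E}$ points. The intersection therefore splits into $e^{O_\gamma(\Phi(K))}$ sets of Hellinger diameter $O(\gamma\varepsilon)$. Take $\gamma$ to be a small constant.

Birgé [10] proved the following. Suppose that, for each $\eta$, a model has an $\eta$-net with at most $e^{Dy^2}$ points in every ball of radius $y\eta$, for all $y\ge2$, where $D\ge1$. Then some estimator has squared Hellinger risk at most a constant times the sum of $D/N$ and the squared distance to the model. Iterating our covering bound verifies this hypothesis with $D=O(\Phi(K))$. ■

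When $K$ is large, the mixture can be replaced by a simpler distribution. Part (a) below uses moment matching, as in [11].

**Lemma 4.** *(a) Every $m\in\mathcal M_\infty$ satisfies $d_H^2(m,\mathcal M_k)\lesssim V/N$ for some $k\lesssim K_*$.*

*(b) There is a list of $e^{O(\Phi(N))}$ distributions such that every $m\in\mathcal M_\infty$ satisfies $D(m\|Q)\lesssim\log(e+V/N)$ for some $Q$ in the list.*

*Proof.* See Appendix D. ■

## III. Redundancy of Mixture Source

**Theorem 5.** *For all $N,n\ge1$ and $2\le K\le\infty$,*

$$R(N,n,K)\asymp\Phi(K')/N.$$

*The upper bound is attained by one code that does not depend on $K$.*

Table I lists the regimes. In particular, two sources already cost order $(\log n)/N$. At the other extreme, a memory of $n^{d/2}$ sequences makes the redundancy bounded for every mixture.

**TABLE I.** Order of the minimax redundancy, with $V=n^{d/2}$

| Regime | $R(N,n,K)$ |
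|---|---|
| $K\le\min\{N,V\}$ | $(K/N)\log(e+V/K)$ |
| $N\le\min\{K,V\}$ | $\log(e+V/N)$ |
| $N\ge V$ and $V\le K\le K_*$ | $K/N$ |
| $N\ge V$ and $K\ge K_*$ | $(nL)^{d/2}/N$ |

For $n\le n_0$ the theorem says that $R\asymp1/N$. This follows from the add-one estimator on $\mathcal A^n$ and from testing two memoryless sources at distance $c/\sqrt N$. The next two subsections treat $n>n_0$.

### A. Memory-Assisted Compression

We use the progressive mixture rule [12]. Given countably many distributions $Q_i$, prior weights $w_i$, and $N'$ fresh observations, it returns a distribution $Q$ with

$$\mathbb E\,D(m\|Q)\le\inf_i\Big\{D(m\|Q_i)+\frac{\log(1/w_i)}{N'+1}\Big\}.\tag{5}$$

The plan of combining a Hellinger estimator, a ratio cover and aggregation follows [8].

From the first $\lceil N/2\rceil$ sequences, compute $\widehat m_k$ for every $k$. For each class of $\mathcal M_k$ or of $\mathcal M_\infty$ in Lemma 1, take a representative $m'$, clip $\widehat m_k$ pointwise to $[m'/C,Cm']$, and normalize. Call the result a candidate.

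Suppose that the true $m$ is in this class. Clipping does not increase the Hellinger distance to $m$, and normalizing at most doubles it. The candidate $Q_i$ also satisfies $Q_i\asymp m$. Hence $D(m\|Q_i)\lesssim d_H^2(m,\widehat m_k)$.

Give each of the two groups of candidates for $k$ a total weight of order $k^{-2}$, divided equally within the group. Give a constant total weight to the list of Lemma 4(b). Apply (5) to the remaining sequences. There are three bounds:

- For $m\in\mathcal M_K$, (4) gives redundancy $O(\Phi(K)/N)$.
- For every $m\in\mathcal M_\infty$, (4) and Lemma 4(a) give $O(K_*/N)$, because $K_*\ge V$.
- For every $m\in\mathcal M_\infty$, Lemma 4(b) gives $O(\Phi(N)/N)$.

Their minimum is the upper bound in Theorem 5.

### B. The Converse

Let $R^\circ$ be defined as in (2), except that the code is also told the parameter $\theta_i$ of the source of each stored sequence. Clearly $R^\circ\le R$.

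**Lemma 6.** *There are constants $c_1,C_1>0$ with the following properties.*

*(a) $R\gtrsim\Phi(\min\{K,N,V\})/N$. If $N\le e^{c_1n}$, the same bound holds for $R^\circ$.*

*(b) If $K'>C_1V$, then $R\gtrsim K'/N$.*

*Proof.* See Appendix E. ■

Part (a) gives the lower bound in Theorem 5 when $K'\le C_1V$, and part (b) gives it otherwise. This completes the proof of the theorem.

**Corollary 7.** *If $N\le e^{c_1n}$, then $R\asymp R^\circ\max\{1,K'/V\}$.*

*Proof.* If $\min\{K,N\}\le V$, use Theorem 5, Lemma 6(a) and $R^\circ\le R$. Otherwise $R\asymp K'/N$. In that case Lemma 6(a) and inequality (20) of Appendix D give $R^\circ\asymp V/N$. ■

Thus, once $n\gtrsim K^{2/d}$, even exact knowledge of the sources in the memory improves the minimax redundancy by only a constant factor. For shorter sequences, the factor grows linearly in $K'$.

## IV. Conclusion

We determined the order of the memory-assisted redundancy of Markov mixtures, jointly in the memory size, the sequence length and the number of sources. The result covers overlapping sources, for which no reliable clustering exists. The constants depend on the alphabet, the depth and $\delta$. The code establishes what is possible statistically, and we do not claim that it is computationally efficient.

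## Appendix A
## Estimates for Types

The type $t$ of $\mathbf x$ is the vector of frequencies of its $n$ cyclic blocks of length $r+1$. Let $\sigma$ record its first $r$ and last $r$ letters. Types lie in the $d$-dimensional polytope $\mathcal P$ of distributions on $\mathcal A^{r+1}$ whose two $r$-marginals agree. Let $\mathcal P_\kappa$ be the part where all entries are at least $\kappa$.

For $\mu\in\mathcal P$, put $\theta_\mu(a|s)=\mu(sa)/\mu(s)$ and $h(\mu)=-\mu\cdot\log\theta_\mu$. The function $h$ is continuous and concave. In the interior its gradient is $-\log\theta_\mu$, and its second derivative in a tangent direction $y$ is

$$-\sum_{s,a}\big(y(sa)-\theta_\mu(a|s)y(s)\big)^2/\mu(sa).$$

This is negative for $y\ne0$, because an irreducible chain has no nonzero invariant vector with sum zero.

Identify the tangent space isometrically with $\mathbb R^d$. Represent $t$ by $x=\sqrt n(t-\mu^0)$, where $\mu^0$ is uniform. Let $\mathcal T$ be the set of points $x$ with $t\in\mathcal P$ and $nt$ integral, and $\mathcal T_\kappa$ the subset with $t\in\mathcal P_\kappa$. These points lie in a coset of a lattice $\mathbb L$, which is a fixed lattice scaled by $n^{-1/2}$ and has density of order $V$.

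Let $x_\theta$ represent the stationary block law of $\theta$. Define the *slope* $\xi(\theta)$ as $\sqrt n$ times the projection of $\log\theta$ on $\mathbb R^d$. Then $|\xi(\theta)|\le M_0\sqrt n$ for a constant $M_0$, and

$$p_\theta(\mathbf x)=a_\sigma(\theta)e^{\xi(\theta)\cdot x}\asymp e^{nt\cdot\log\theta}.\tag{6}$$

For fixed $\sigma$, a mixture is therefore a function $f(x)$ that extends to a log-convex function on $\mathbb R^d$.

At each boundary point $\mu$ of $\mathcal P$, some $s,a$ have $\mu(s)>0=\mu(sa)$. So $h$ has infinite derivative toward $\mu^0$, and some $\mu'$ satisfies $h(\mu')-h(\mu)>3M_0|\mu'-\mu|$. The last condition is open in $\mu$. By compactness, we can fix $\kappa>0$ such that

$$\text{every minimizer on }\mathcal P\text{ of }-h+(\text{a }3M_0\text{-Lipschitz function})\text{ lies in }\mathcal P_{4\kappa}.\tag{7}$$

In particular, all stationary block laws of sources in $\Theta$ lie in $\mathcal P_{4\kappa}$.

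Choose $c_0>0$ with $-h(t)\ge t\cdot\log\theta_\mu+2c_0|t-\mu|^2$ for all $t\in\mathcal P$ and $\mu\in\mathcal P_\kappa$. For $x\in\mathbb R^d$, set

$$\psi(x)=n\max_{\mu\in\mathcal P_\kappa}\big\{t\cdot\log\theta_\mu+c_0|t-\mu|^2\big\}.$$

Then $\psi-c_0|x|^2$ is convex, and $\psi$ is $O(\sqrt n)$-Lipschitz on centered balls of radius $O(\sqrt n)$. Also $\psi=-nh$ on $\mathcal P_\kappa$, and $\psi\le-nh-c_0n\operatorname{dist}(t,\mathcal P_\kappa)^2$ on $\mathcal P$.

Let $c_\sigma(x)$ count the sequences with given $\sigma$ and $x$. Always $c_\sigma(x)\le e^{nh(t)}$. Whittle's formula [13] expresses this count as a cofactor times a product of multinomial coefficients. On $\mathcal P_{\kappa/2}$ the cofactor is of order one, so Stirling's formula gives $c_\sigma(x)\asymp e^{nh(t)}/V$ there. Thus

$$c_\sigma\lesssim e^{-\psi}/V\ \text{ on }\mathcal T,\qquad c_\sigma\asymp e^{-\psi}/V\ \text{ on }\mathcal T_\kappa.\tag{8}$$

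Combining (6) and (8),

$$V^{-1}e^{-C|x-x_\theta|^2}\mathbf 1_{\mathcal T_\kappa}(x)\lesssim p_\theta(\sigma,x)\lesssim V^{-1}e^{-c|x-x_\theta|^2}.\tag{9}$$

Equation (6) and the Hessian bounds also give

$$\frac{p_\theta(\mathbf x)}{p_{\theta'}(\mathbf x)}=\beta_\sigma(\theta,\theta')\,e^{(\xi(\theta)-\xi(\theta'))\cdot(x-x_{\theta'})},\qquad e^{-C|x_\theta-x_{\theta'}|^2}\lesssim\beta_\sigma\lesssim e^{-c|x_\theta-x_{\theta'}|^2}.\tag{10}$$

Finally, the inverse function theorem gives $\rho_0>0$ such that each $\xi$ with $|\xi|\le\rho_0\sqrt n$ is the slope of a source $p_\xi$ in $\Theta$. Its point $x_\xi$ satisfies $|x_\xi-x_{\xi'}|\asymp|\xi-\xi'|$. The source $p_0$ is uniform and memoryless.

## Appendix B
## Proof of Lemma 1

### A. A covering lemma

We need a variant of the cap coverings of convex geometry [14]. Let $X$ and $\Xi$ be centered balls with radii of order $\sqrt n$, such that $X/2$ contains the rescaled polytope and $\Xi/2$ contains every $2\xi(\theta)$. For a convex, $O(\sqrt n)$-Lipschitz function $\varphi$ on $X$, put

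$$\Gamma(x,\xi)=\varphi(x)+\varphi^*(\xi)-x\cdot\xi\ge0,\qquad\varphi^*(\xi)=\max_{x\in X}\{x\cdot\xi-\varphi(x)\}.$$

Choose $\tau(\xi)\in X$ with $\Gamma(\tau(\xi),\xi)=0$, and define

$$\operatorname{cap}(\xi)=\{x\in X:\Gamma(x,\xi)\le1\},\qquad\|\zeta\|_\xi=\max_{x,x'\in\operatorname{cap}(\xi)}\zeta\cdot(x-x').$$

Each cap contains a ball of radius $c/\sqrt n$. So there is a constant $\alpha\le1/8$ for which $\|\zeta\|_\xi\le2\alpha$ implies $\zeta\in\Xi/2$. Call $U(\xi)=\{\xi':\|\xi'-\xi\|_\xi\le\alpha\}$ the *cell* at $\xi$.

By convexity,

$$|\zeta\cdot(x-\tau(\xi))|\le\|\zeta\|_\xi\,(1+\Gamma(x,\xi)).\tag{11}$$

Suppose that $\xi'=\xi+\zeta$ with $\|\zeta\|_\xi\le1/4$. We have

$$\Gamma(x,\xi')=\Gamma(x,\xi)-\zeta\cdot(x-\tau(\xi))+\Gamma(\tau(\xi),\xi').$$

Taking $x=\tau(\xi')$ shows that the last term is at most $1/4$. Therefore

$$\tfrac34\Gamma(x,\xi)-\tfrac14\le\Gamma(x,\xi')\le\tfrac54\Gamma(x,\xi)+\tfrac12.\tag{12}$$

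In particular, the norms at $\xi$ and $\xi'$ agree within a factor of two.

**Lemma 8.** *Every $S\subset\Xi/2$ is covered by $O(V)$ cells $U(\xi_i)$, with $\xi_i\in S$, such that $\sum_i|\operatorname{cap}(\xi_i)|\lesssim V$ and, for every measurable $Y$,*

$$\#\{i:\operatorname{cap}(\xi_i)\subset Y\text{ or }U(\xi_i)\subset Y\}\lesssim\sqrt{V|Y|}.\tag{13}$$

*If $\varphi$ has a subgradient in $\Xi$ at every point of $X$, the same holds with $x$ and $\xi$ exchanged.*

*Proof.* Let $\Sigma=\{\Gamma\le2\}\subset X\times\Xi$, with sections $\Sigma_x\subset\Xi$ and $\Sigma^\xi\subset X$. We claim that

$$\int_X|\Sigma_x|^2dx\lesssim V,\qquad\int_\Xi|\Sigma^\xi|^2d\xi\lesssim V.\tag{14}$$

The first integral is $2^d$ times the volume of the triples $(x,\xi,y)$ with $\xi\pm y\in\Sigma_x$. For such a triple, $x\in\Sigma^\xi$ by convexity. For every $x'\in\Sigma^\xi$,

$$0\le\Gamma(x',\xi\pm y)=\Gamma(x,\xi\pm y)+\Gamma(x',\xi)-\Gamma(x,\xi)\mp y\cdot(x'-x).$$

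Hence $|y\cdot(x'-x)|\le4$. By John's ellipsoid theorem, this confines $y$ to a set of volume $O(1/|\Sigma^\xi|)$. Integrating over $x\in\Sigma^\xi$ and then over $\xi$ proves the first bound. The second is symmetric.

Choose a maximal family of points $\xi_i\in S$ whose balls $U_i'$ of radius $\alpha/8$, each in its own norm, are disjoint. By the comparison of norms, every point of $S$ is within $5\alpha/8$ of some $\xi_i$. So the cells cover $S$.

The products $\operatorname{cap}(\xi_i)\times U_i'$ are disjoint, lie in $\Sigma$ by (12), and have volume of order one by John's theorem. Now (13) follows from (14) and Cauchy-Schwarz. Taking $Y=X$ bounds the number of cells. Also

$$\sum_i|\operatorname{cap}(\xi_i)|\lesssim\sum_i|\operatorname{cap}(\xi_i)|^2|U_i'|\lesssim V.$$

Under the last hypothesis, $\min_\xi\Gamma(x,\xi)=0$ for each $x$, so the whole construction is symmetric. ■

### B. The partition

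There are boundedly many values of $\sigma$, so it suffices to treat one. The functions $u=\log f$ are convex, $O(\sqrt n)$-Lipschitz and bounded by $O(n)$ on a cube containing $X$. Bronshtein's theorem [15] states that bounded Lipschitz convex functions on the unit cube have uniform $\eta$-entropy $O(\eta^{-d/2})$. After scaling, our functions split into $\exp O(V\varepsilon^{-d/2})$ groups of uniform diameter at most $\varepsilon$. Taking $\varepsilon=1$ proves the claim for $\mathcal M_\infty$ and for $K\ge V$.

For $K<V$, put $\lambda=e+V/K$, $\varepsilon=\lambda^2$ and $\Lambda=\lambda^{4d+6}$. There are $e^{O(K)}$ groups. Fix a group and a member $\varphi$ of it, and cover $\Xi/2$ by Lemma 8. Call $x\in X/2$ *crowded* if $\sum_ie^{-\Gamma(x,\xi_i)/2}>\Lambda$.

*Crowded points.* Cover these by cells in $X$, using the exchanged form of Lemma 8. By the exchanged form of (12), $\sum_ie^{-\Gamma(x,\xi_i)/4}\gtrsim\Lambda$ on all these cells. By convexity, the integral of this sum over $X$ is $O(\sum_i|\operatorname{cap}(\xi_i)|)=O(V)$. So (13) bounds the number of cells by $O(V/\sqrt\Lambda)$.

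On the double of each cell, (12) puts $\varphi$ within $1/2$ of an affine function. The difference between $u$ and this function is convex and bounded by $O(\varepsilon)$ there. It is therefore $O(\varepsilon)$-Lipschitz on the cell, in the norm of the cell. Its rounded values at $O(\varepsilon^d)$ points determine it within $O(1)$. In total there are

$$\exp O(V\Lambda^{-1/2}\varepsilon^{d+1})=e^{O(K)}$$

possibilities.

*Other points.* Assign each atom $j$ of $G$ to a cell $i=i(j)$ containing its slope. Write the slope as $\xi_i+\zeta_j$, and put $\tau_i=\tau(\xi_i)$. Then

$$e^{-\varepsilon}\le f(x)e^{-\varphi(x)}=\sum_jb_j\exp\{-\Gamma(x,\xi_i)+\zeta_j\cdot(x-\tau_i)\},\qquad b_j\ge0.$$

Evaluation at $\tau_i$ shows that the coefficients in each cell sum to at most $e^\varepsilon$.

Let $\Delta=C\varepsilon$ with $C$ large. Move each slope to a $1/\Delta$-net of its cell, and merge equal slopes within the cell. Delete coefficients below $e^{-\Delta}$, and round the logarithms of the others to integers.

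Consider an uncrowded $x$. By (11), the cells with $\Gamma(x,\xi_i)>\Delta$ contribute $O(\Lambda e^{\varepsilon-\Delta/4})$, both before and after these changes. The deleted terms contribute $O(\Lambda\Delta^de^{-\Delta})$. Both amounts are a small fraction of $e^{-\varepsilon}$. All other terms change by a bounded factor, so the sum does too.

The new sum is specified by at most $K$ items from a set of size $O(V\Delta^{d+1})$. This gives $e^{O(K\log\lambda)}$ possibilities. The group and the two descriptions together determine $f$ within a constant factor on $\mathcal T$. ■

## Appendix C
## Proof of Lemma 2

Treat each $\sigma$ separately and take direct sums at the end. Let $f_0$ and $f$ represent $m_0$ and $m$. Then $\|\ell\|^2=\sum_{\mathcal T}c_\sigma\ell^2/f_0$. Use the notation of Appendix B with

$$\varphi=\psi+\log f_0.$$

Strong convexity gives $\Gamma(x,\xi)\ge c_0|x-\tau(\xi)|^2$. For $\xi=2\xi(\theta)$, the point $\tau(\xi)$ represents an element of $\mathcal P_{4\kappa}$. Indeed, the minimizer in (7) is a local minimizer of $\varphi(x)-\xi\cdot x$, and hence the global one.

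**Step 1: the local scale of $\varphi$.** For $z\in\mathbb Z^d\cap2X$, put

$$\omega(z)=1+\sum_{i=1}^d\big[\varphi(z+2de_i)+\varphi(z-2de_i)-2\varphi(z)\big].$$

Add $\sqrt n$ to $\omega(z)$ if $z$ is within distance $2d$ of the boundary of the rescaled polytope. There are $O(V/\sqrt n)$ such points. The second differences telescope along coordinate lines, so $\sum_z\omega(z)\lesssim V$.

After subtracting a supporting affine function at $z$, we have $0\le\varphi\le\omega(z)$ on $z+[-2,2]^d$. Hence subgradients on $z+[-1,1]^d$ differ by $O(\omega(z))$.

Set $\Omega(x)=\max_z\omega(z)e^{-|x-z|}$. On $X$,

$$1\lesssim\Omega\lesssim\sqrt n,\qquad\Omega(x)\le e^{|x-x'|}\Omega(x'),\qquad\int_X\Omega\lesssim V,\tag{15}$$

and subgradients within distance $O(1)$ of $x$ differ by $O(\Omega(x))$.

Let $\bar\varphi$ equal $\varphi$ where all entries of $t$ are at least $-1/n$, and $+\infty$ elsewhere. For $x\in\mathcal T$, define the Macbeath-type region

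$$B(x)=\{y:\bar\varphi(x+y)+\bar\varphi(x-y)-2\varphi(x)\le1\},\qquad v(x)=|B(x)|.$$

This is a symmetric convex body. It contains a ball of radius $c/\Omega(x)$ and lies in a ball of radius $C$. Thus $\Omega^{-d}\lesssim v\lesssim1$.

If $y\in\mathbb L\cap B(x)/2$, then $x+y\in\mathcal T$, since an integer of absolute value at most $(j+1)/2$ has absolute value at most $j$ for every integer $j\ge0$. Moreover, $B(x+y)\supset B(x)/4$. To see this, subtract a supporting affine function at $x$, so that $0\le\bar\varphi\le1$ on $x+B(x)$.

**Step 2: a tensor representation.** Consider triples $(x_1,x_2,x_3)\in\mathcal T^3$ whose entries are congruent modulo $3\mathbb L$. Their mean $z$ lies in $\mathcal T$. Define

$$T\ell(x_1,x_2,x_3)=\ell(z)\prod_{i=1}^3e^{-\varphi(x_i)/6},\qquad J=\tfrac13\sum_i\varphi(x_i)-\varphi(z)\gtrsim\sum_i|x_i-z|^2.$$

Put $A=d(6d+2)$. On each congruence class, let $\mathcal H,\mathcal H_+,\mathcal H_-$ be the $\ell^2$ spaces with weights $w/V,w_+/V,w_-/V$, where

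$$w=v^{2d},\qquad w_+=v^{2d}\Omega^A,\qquad w_-=\mathbf 1_{\mathcal T_{3\kappa}}.$$

Let $\|\cdot\|_\pm$ be the norm of the direct sum, over the $3^d$ classes, of $\mathcal H\otimes\mathcal H\otimes\mathcal H_\pm$. Then

$$\|T\ell\|_\pm^2=\frac1V\sum_z\ell(z)^2e^{-\varphi(z)}Z_\pm(z),\qquad Z_\pm(z)=\frac1{V^2}\sum_{\text{mean }z}e^{-J}w(x_1)w(x_2)w_\pm(x_3).$$

The function $Z_-$ is bounded and vanishes outside $\mathcal T_\kappa$.

To bound $Z_+$ below, use the triples $(z+y,z+y',z-y-y')$ with $y,y'\in3\mathbb L\cap B(z)/4$. They have $J\le1$. By van der Corput's theorem [16], a symmetric convex body $B$ contains at least $2^{-d}|B|$ times the lattice density many lattice points. So there are $\gtrsim(Vv(z))^2$ such triples, and Step 1 gives

$$Z_+(z)\gtrsim v(z)^{6d+2}\Omega(z)^A\gtrsim1.\tag{16}$$

With (8), this proves

$$\|T\ell\|_-\lesssim\|\ell\|\lesssim\|T\ell\|_+.\tag{17}$$

**Step 3: the trace bound.** Let $\pi(x_1,x_2,x_3)$ be the fraction of $Z_+(z)$ contributed by a triple. We claim that, with any one entry $x_i$ fixed, the sum of $\pi$ over the other two entries is $O(1)$.

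Subtract a supporting affine function at $z$, so that $\varphi\ge0$, $\varphi(z)=0$ and $\sum_j\varphi(x_j)=3J$. For $y\in B(x_i)$, convexity gives

$$\bar\varphi(z+y/3)+\bar\varphi(z-y/3)\le\tfrac13+2J.$$

The point $z-(x_j-z)/2$ is the midpoint of the two entries other than $x_j$, so

$$\bar\varphi\big(z+(x_j-z)/2\big)+\bar\varphi\big(z-(x_j-z)/2\big)\le3J/2.$$

Hence $6(1+J)B(z)$ contains both $B(x_i)$ and $\pm(x_j-x_i)$. Let $|\cdot|_i$ be the norm with unit ball $B(x_i)$. The volume of the convex hull gives

$$v(x_i)\,(1+|x_j-x_i|_i)\lesssim(1+J)^dv(z).$$

Using this with (15) and (16),

$$\pi\lesssim\frac{e^{-J+A|x_3-z|}}{V^2v(z)^2}\prod_{j=1}^3\Big(\frac{v(x_j)}{v(z)}\Big)^{2d}\lesssim\frac1{V^2v(x_i)^2}\prod_{j\ne i}(1+|x_j-x_i|_i)^{-d-1}.$$

Since $B(x_i)$ contains a ball of radius $c/\sqrt n$, its dilate by $b\ge1$ contains $O(b^dVv(x_i))$ lattice points. Summation proves the claim.

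The normalized tensors $T\mathbf 1_{\{z\}}$ form an orthonormal basis of the range of $T$ in $\|\cdot\|_+$. Their squared orthonormal coordinates are the numbers $\pi$. Let $P$ be an orthogonal projection acting on factor $i$ in each class. Distinct triples with the same mean differ in at least two entries, so only diagonal entries of $P$ contribute to its trace on this range. That trace is

$$\sum_{x_1,x_2,x_3}\pi(x_1,x_2,x_3)P(x_i,x_i)\lesssim\operatorname{rank}P,\tag{18}$$

where the rank is taken on the single factor and summed over the classes.

**Step 4: approximating one factor.** Put $g_\xi=e^{-\Gamma(\cdot,\xi)/6}$. The tensor $T(e^{\xi(\theta)\cdot x})$ is a positive multiple of $g_{2\xi(\theta)}^{\otimes3}$. So

$$Tf=\sum_jb_jg_j^{\otimes3},\qquad b_j\ge0,$$

where $j$ runs over the atoms of $m$. Let $\tau_j$ be the maximizer of $g_j$, and put $A'=A/2+d$.

We construct a list of $e^{O_\gamma(\Phi(K))}$ spaces $F$, each of dimension $O_\gamma(K)$, with the following property. For each $m$, some $F$ allows every $g_j$ to be written as an element of $F$ plus an error $\tilde g_j$ with

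$$|\tilde g_j(x)|\le\gamma\,\Omega(\tau_j)^{-A'}e^{-c|x-\tau_j|^2}.\tag{19}$$

Cover $\Xi/2$ by Lemma 8, and put $\Omega_i=\Omega(\tau(\xi_i))$. Caps now have bounded diameter. By (13) and (15), the number of cells with $\Omega_i>\Lambda$ is $O(V/\sqrt\Lambda)$ for every $\Lambda\ge1$.

For $\xi\in U(\xi_i)$, (12) gives $|\tau(\xi)-\tau(\xi_i)|\lesssim1$. Also

$$g_\xi(x)=g_\xi(\tau(\xi_i))\,g_{\xi_i}(x)\,e^{b(x)},\qquad b(x)=\tfrac16(\xi-\xi_i)\cdot(x-\tau(\xi_i)).$$

The first factor is at most one, and $|b|\le(1+\Gamma(\cdot,\xi_i))/24$ by (11). There are two ways to approximate $g_\xi$:

- Replace $e^b$ by its Taylor polynomial of degree $p$. The remainder is at most $2^{-p}e^{2|b|}$, so the error in $g_\xi$ is $O(2^{-p}e^{-\Gamma(\cdot,\xi_i)/12})$.
- Replace $\xi$ in $b$ by a point of an $\eta$-net of the cell. The error is $O(\eta e^{-\Gamma(\cdot,\xi_i)/12})$.

Take $\Lambda=(e+V/K)^4$. For each cell with $\Omega_i>\Lambda$, put into $F$ all products of $g_{\xi_i}$ with polynomials of degree $O_\gamma(\log\Omega_i)$. Summing over dyadic ranges of $\Omega_i$, their total dimension is $O_\gamma(V\Lambda^{-1/4})=O_\gamma(K)$.

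In the other cells, use nets with $\eta=c\gamma\Lambda^{-A'}$. They have $O_\gamma(V\Lambda^{dA'})$ points in all. Add to $F$ the functions $g_\xi$ for at most $K$ of these points. There are $e^{O_\gamma(\Phi(K))}$ choices, and (19) follows.

**Step 5: positivity.** Let $\ell=f-f_0$, and choose $F$ as in Step 4. In each $\mathcal H$, let $\Pi_0$ project orthogonally onto the complement of the functions $g_\xi$ belonging to the atoms of $m_0$. In each $\mathcal H_+$, let $\Pi_F$ project onto the complement of $F$. Put $\Pi=\Pi_0\otimes\Pi_0\otimes\Pi_F$ and $q_j=\Pi_0g_j$. We work in one congruence class and then sum. We have

$$\Pi T\ell=\sum_jb_j\,q_j\otimes q_j\otimes\Pi_F\tilde g_j.$$

Divide $\mathbb R^d$ into unit cubes with centers $z$, and let $W_z=\sum b_jq_j\otimes q_j$, summed over the $j$ with $\tau_j$ in cube $z$. The inner products $\langle q_j\otimes q_j,q_{j'}\otimes q_{j'}\rangle$ are squares. Therefore, multiplying the summands of $W_z$ by numbers of absolute value at most one cannot increase its norm. Apply this at each value of the third coordinate. By (19), (15) and Cauchy-Schwarz,

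$$\|\Pi T\ell\|_+^2\lesssim\frac{\gamma^2}V\sum_x\Omega(x)^A\Big(\sum_z\Omega(z)^{-A'}e^{-c|x-z|^2}\|W_z\|\Big)^2\lesssim\gamma^2\sum_z\Omega(z)^{-2d}\|W_z\|^2.$$

Next, divide cube $z$ into $O(\Omega(z)^d)$ subcubes of side $O(1/\Omega(z))$. Suppose that $\tau_j$ and $\tau_{j'}$ lie in the same subcube. By Step 1, $g_j,g_{j'}\gtrsim1$ on a surrounding ball of radius $C/\Omega(z)$. This ball lies in the rescaled $\mathcal P_{3\kappa}$. Since $\Omega\lesssim\sqrt n$, it contains $\gtrsim V\Omega(z)^{-d}$ points of the congruence class. Thus $\langle g_j,g_{j'}\rangle_{\mathcal H_-}\gtrsim\Omega(z)^{-d}$. Now

$$\|T\ell\|_-^2\ge\|(\Pi_0\otimes\Pi_0\otimes I)T\ell\|_-^2=\sum_{j,j'}b_jb_{j'}\langle q_j,q_{j'}\rangle^2\langle g_j,g_{j'}\rangle_{\mathcal H_-}\gtrsim\sum_z\Omega(z)^{-2d}\|W_z\|^2.$$

For the last inequality, all terms are nonnegative, so we keep only pairs in a common subcube and apply Cauchy-Schwarz over the subcubes. The two displays and (17) give $\|\Pi T\ell\|_+\lesssim\gamma\|\ell\|$.

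Finally, $I-\Pi$ is at most the sum of three projections, each acting on one factor with rank $O_\gamma(K)$. By (18), the compression of $I-\Pi$ to the range of $T$ has trace $O_\gamma(K)$. Let $TE$ be the span of its eigenvectors with eigenvalue above $1/2$. Then $E$ depends only on $m_0$ and $F$, and $\dim E=O_\gamma(K)$. By (17) and the spectral theorem,

$$\operatorname{dist}(\ell,E)\lesssim\operatorname{dist}_+(T\ell,TE)\le\sqrt2\,\|\Pi T\ell\|_+\lesssim\gamma\|\ell\|.$$

The constants in this line do not depend on $\gamma$, so rescaling $\gamma$ finishes the proof. ■

## Appendix D
## Proof of Lemma 4

(a) There are $O(n^d)$ pairs $(\sigma,x)$. If $L=n$, Carathéodory's theorem therefore represents $m$ exactly with $O(K_*)$ atoms.

Otherwise, split $\Theta$ into $O(VL^{-d/2})$ pieces, in each of which all slopes are within $\sqrt L$ of the slope of a reference source $\theta'$. Replace the exponential in (10) by its Taylor polynomial of degree $p$. By (9), the $\ell^1$ error in $p_\theta$ is at most

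$$C2^{-p}\,\mathbb E_{\theta'}e^{2\sqrt L|x-x_{\theta'}|}\le2^{-p}e^{CL}.$$

For some $p=O(L)$, this is at most $e^{-L}\le V/N$. The approximants for one piece lie in a space of dimension $O(L^d)$. By Carathéodory's theorem, $O(L^d)$ atoms in the piece preserve both its mass and the integral of the approximant. This uses $O(VL^{d/2})$ atoms in all, and $d_H^2$ is at most the $\ell^1$ distance.

(b) Let $\bar p=\max_\theta p_\theta$. By (9), its total mass $S$ is $O(n^d/V)=O(V)$. Draw $\theta_0,\dots,\theta_N$ independently from $G$, and put

$$Q=\frac{\bar p+p_{\theta_1}+\dots+p_{\theta_N}}{S+N}.$$

By symmetry, $\mathbb E[p_{\theta_0}/\sum_{i=0}^Np_{\theta_i}]=1/(N+1)$ at every $\mathbf x$. Since $p_{\theta_0}\le\bar p$, Jensen's inequality gives

$$\mathbb E\log\frac{m_G(\mathbf x)}{Q(\mathbf x)}\le\log\frac{S+N}{N+1}\le\log\Big(1+\frac{CV}N\Big)\quad\text{for every }\mathbf x.\tag{20}$$

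Now choose $O(V)$ sources whose slopes form a $1$-net, and round $G$ to a distribution $G'$ on them. By (9), (10) and convexity of the divergence, $D(m_G\|m_{G'})\lesssim1$. Apply (20) to $G'$ and average over $\mathbf x\sim m_G$. Some resulting $Q$ then has $D(m_G\|Q)\lesssim\log(e+V/N)$. Each $Q$ is determined by a multiset of $N$ net points, and there are $e^{O(\Phi(N))}$ such multisets. ■

## Appendix E
## Proof of Lemma 6

For (a), put $k=\min\{K-1,N,\lfloor c_2V\rfloor\}$, with $c_2$ small. It suffices to prove a lower bound of order $(k/N)\log(V/k)$.

### A. Part (a) when $N\le e^{c_1n}$

Choose $M\asymp V$ slopes with $\rho_0\sqrt n/2\le|\xi|\le\rho_0\sqrt n$, separated by a large constant. By (9), balls of constant radius around the points $x_\xi$ give disjoint events $E_\xi$ with $p_\xi(E_\xi)\ge1/2$. Their union $\bar E$ satisfies $p_0(\bar E)\le e^{-c_1n}$ for some $c_1>0$. This defines $c_1$.

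Form $k$ disjoint blocks of $\lfloor M/k\rfloor$ slopes, and draw one slope uniformly from each block. Give each chosen source weight $1/(2N)$, and give the remaining weight to $p_0$. Reveal the source of every stored sequence. Let $E$ be the union of the events $E_\xi$ for the chosen sources that do not occur in the memory.

Let $\mathbb P$ be the joint law of the mixture, the memory and a new sequence. Let $\mathbb Q$ be the same law with the new sequence drawn from the code instead. The average redundancy is $D(\mathbb P\|\mathbb Q)$. Each chosen source is absent with probability at least $1/2$, and an absent source is conditionally uniform on its block. Therefore

$$\mathbb P(E)\ge\frac k{8N},\qquad\mathbb P(\bar E)\le\frac{2k}N,\qquad\mathbb Q(E)\le\frac{2k}M\mathbb Q(\bar E).$$

Let $F$ equal $\log(M/4k)$ on $E$, $-1$ on $\bar E\setminus E$, and $0$ elsewhere. Then

$$\mathbb E_{\mathbb Q}(e^F-1)\le\big(\tfrac12-1+e^{-1}\big)\mathbb Q(\bar E)\le0.$$

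The variational formula for the divergence gives

$$D(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}F\ge\frac k{8N}\log\frac M{4k}-\frac{2k}N\gtrsim\frac kN\log\frac Vk.$$

### B. Part (a) when $N>e^{c_1n}$

Choose slopes $\xi_0=0,\xi_1,\dots,\xi_M$, with $M\asymp V$, in a ball of radius $\rho\sqrt n$, separated by a large constant. Here $\rho$ is small compared with $c_1$ and $\rho_0$. Let $e_j$ be $p_{\xi_j}/p_0$, normalized in $L^2(p_0)$.

By (6), $e_j^2p_0\asymp p_{2\xi_j}$. So (9) gives $\langle e_i,e_j\rangle\lesssim e^{-c|\xi_i-\xi_j|^2}$, and the Gram matrix has its eigenvalues in $[1/2,3/2]$.

For a $k$-subset $S\subset\{1,\dots,M\}$, define

$$\frac{m_S}{p_0}=1+a\sum_{j\in S}\big(e_j-\langle e_j,1\rangle\big),\qquad a^2=\frac{c\log(M/k)}N.$$

By (10), $e_j\lesssim e^{C\rho n}$. Since $N>e^{c_1n}$ and $k\le V$, it follows that $m_S\in\mathcal M_{k+1}$ and $m_S/p_0\in[1/2,3/2]$. Hence

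$$D(m_S\|p_0)\le\tfrac32ka^2,\qquad d_H^2(m_S,m_{S'})\gtrsim a^2\,\#(S\triangle S').$$

The constant-weight Gilbert bound provides $\exp\{c'k\log(M/k)\}$ subsets whose pairwise symmetric differences have size at least $k/2$. For small $c$, Fano's inequality gives squared Hellinger risk $\gtrsim ka^2$. This proves (a).

### C. Part (b)

Put $P=\lfloor c_3(K'/V)^{2/d}\rfloor\le c_3L$. We choose a large constant $B$, then $c_3$ small, and then $C_1$ large. In particular, $P\ge2$ and $L$ is large.

Let $b_1,\dots,b_d$ be a basis of the fixed lattice $\sqrt n\,\mathbb L$, with dual basis $b_1^*,\dots,b_d^*$. Take the centers $\xi_a=B\sqrt P\,a$, for $a\in\mathbb Z^d$ with $|\xi_a|\le\rho_0\sqrt n/2$, and write $p_a=p_{\xi_a}$. Around each center, take the sources $p_{a,j}$ with slopes

$$\xi_a+P^{-1/2}\sum_ij_ib_i^*,\qquad j\in\{0,\dots,P-1\}^d.$$

Their total number $k$ satisfies $k\asymp VP^{d/2}\asymp K'$ and $k\le K'$. Let $\bar m$ be their uniform mixture. We claim that

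$$\sum_{\mathbf x}\frac{\big(k^{-1}\sum_{a,j}\epsilon_{a,j}p_{a,j}\big)^2}{\bar m}\ge\frac{e^{-CP}}k|\epsilon|^2\ge\frac{|\epsilon|^2}N\qquad(\epsilon\in\mathbb R^k).\tag{21}$$

The second inequality follows from $ke^{CP}\le VL^{d/2}e^{L/2}\le V(e^L-e)\le N$.

For the first, let $\nu=\lfloor\sqrt{n/P}\rfloor$, and let $x_a'$ be a point of $\mathcal T$ nearest to $x_{\xi_a}$. Let $S_a$ consist of the sequences with one fixed $\sigma$ and with

$$x=x_a'+n^{-1/2}\sum_iy_ib_i,\qquad y_i\in\{0,\dots,P\nu-1\}.$$

These points are within $O(\sqrt P)$ of $x_{\xi_a}$ and lie in $\mathcal T_\kappa$. The sets $S_a$ are disjoint. By (9), each such pair $(\sigma,x)$ has $p_a$-probability at least $e^{-CP}/V$. By (10), on $S_a$,

$$p_{a,j}/p_a=\beta_{a,j}\prod_iz_i^{j_i},\qquad z_i=e^{y_i/\sqrt{nP}},\qquad\beta_{a,j}\ge e^{-CP}.$$

The box of values $y$ splits into $\nu^d\asymp VP^{-d/2}$ product grids of step $\nu$. On each axis, such a grid gives $P$ nodes $z_i\in[1,e]$ with spacing at least $c/P$. Each Lagrange basis polynomial for these nodes has coefficients of total size at most

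$$\max_i\frac{(1+e)^P(P/c)^{P-1}}{i!\,(P-1-i)!}\le e^{CP}.$$

Interpolating on each grid and summing over the grids, we obtain

$$\Big\|\sum_j\epsilon_{a,j}p_{a,j}\Big\|_{\ell^2(S_a,1/p_a)}\ge e^{-CP}|\epsilon_a|,$$

with $C$ independent of $B$.

For $a'\ne a$, (10) gives $p_{a',j}/p_a\le\exp(CP-cB^2P|a-a'|^2)$ on $S_a$. For large $B$, Young's convolution inequality shows that these cross terms have total norm at most $\frac12e^{-CP}|\epsilon|$. The same estimates give $\bar m\le e^{CP}p_a/k$ on $S_a$. This proves (21).

Finally, index the sources by $i$, and for $\epsilon\in[-1/4,1/4]^k$ put

$$m_\epsilon=\frac1k\sum_i(1+\epsilon_i-\bar\epsilon)p_i,$$

where $\bar\epsilon$ is the mean of the coordinates. Then $m_\epsilon/\bar m\in[1/2,3/2]$. Let $\mathsf J$ be the matrix of the quadratic form $\sum(m_\epsilon-\bar m)^2/\bar m$. By (21), it has $k-1$ eigenvalues of at least $1/N$. The Fisher information of the memory is at most $2N\mathsf J$.

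Give the coordinates independent priors with density proportional to $\cos^2(2\pi\epsilon_i)$. The matrix van Trees inequality [17] bounds the error second-moment matrix of any estimator below by the inverse of the sum of the average sample information and the prior information. Thus

$$\mathbb E\,(\hat\epsilon-\epsilon)^{\top}\mathsf J(\hat\epsilon-\epsilon)\ge\operatorname{tr}\big[\mathsf J(2N\mathsf J+CI)^{-1}\big]\gtrsim k/N.$$

Given a code $Q$, let $m_{\hat\epsilon}$ be a member of the family nearest to $Q$ in Hellinger distance. Then

$$D(m_\epsilon\|Q)\ge\tfrac14d_H^2(m_\epsilon,m_{\hat\epsilon})\gtrsim(\hat\epsilon-\epsilon)^{\top}\mathsf J(\hat\epsilon-\epsilon).$$

Hence $R\gtrsim K'/N$. ■
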